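\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{assum}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\DeclareMathOperator{\saw}{saw}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}

\title{\LARGE \bf A jump in the estimation entropy of incrementally stable \\ $C^1$ systems under disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The estimation entropy of an $n$-dimensional system at a demanded exponential rate $\alpha$ is at most $n(\bar\mu+\alpha)$, where $\bar\mu>0$ bounds the matrix measure of the Jacobian on a compact convex invariant set. We ask how far incremental asymptotic stability lowers this bound. For all $n\geq6$ and $c,\bar\mu,\eta>0$, a system that is $C^1$ in the state is constructed whose solutions approach each other with exponent $c$, uniformly over the disturbances. Its entropy is zero for $\alpha<c$ and at least $(n-5)(\bar\mu+\alpha)-\eta$ for every $\alpha>c$, even if the disturbance is known in advance. The Jacobian can be given any concave modulus of continuity $\omega$ with $\int_1^\infty t^{-2}\log(1/\omega(e^{-t}))\,dt<\infty$. This condition is exact: when the integral diverges, a convergence exponent $c>0$ forces the entropy to be at most $n\max\{\alpha-c,0\}$.
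\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Entropy measures how quickly the number of distinguishable solutions of a system grows with the time horizon. When a sensor reports to a remote estimator over a digital channel, this growth is a lower limit on the data rate. One would expect the limit to be low if the solutions of the plant already converge to each other, since the channel then only has to speed up a convergence that takes place anyway.

Entropy was related to estimation under data rate constraints in \cite{savkin,matveev}. Liberzon and Mitra \cite{lm} required the error to decay like $e^{-\alpha t}$ and bounded the resulting entropy by $n(\bar\mu+\alpha)$, where $\bar\mu$ bounds the matrix measure of the Jacobian. A lower bound in terms of Lyapunov exponents is given in \cite{kawan} for systems with an absolutely continuous invariant measure, and bounds on the topological entropy of time-varying systems are given in \cite{yang}. If an unknown input has to be tracked as well, the entropy can be infinite for every $\alpha>0$ \cite{sibai}.

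Chong \cite{chong} defined estimation entropies for systems under disturbances that are incrementally stable \cite{angeli} with a class $\mathcal{KL}$ rate. For the asymptotic estimation entropy $h_a$, which compares solutions driven by the same disturbance, \cite[Theorem 1(iv)]{chong} again gives $n(\bar\mu+\alpha)$, and further study of $h_a$ is left open there. The covering argument behind this bound makes no use of stability. This raises the question of whether $\bar\mu$, which may be large and positive, can be replaced by $-c$ when solutions approach each other with exponent $c>0$.

In this paper, we show that for $C^1$ systems on a compact convex invariant set, almost none of the bound can be removed. In each dimension $n\geq6$, we construct an incrementally asymptotically stable system whose entropy jumps at $\alpha=c$ from zero to at least $(n-5)(\bar\mu+\alpha)-\eta$, where $\eta>0$ is arbitrarily small (Theorem \ref{thm:lower}). Thus, for $\bar\mu>0$ and $\alpha>c$, stability cannot in general lower the coefficient $n$ below $n-5$. We also find exactly which moduli of continuity of the Jacobian allow this. For all the others, including the H\"older moduli, $\bar\mu$ can be replaced by $-c$ (Theorem \ref{thm:upper}).

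The closest earlier work concerns stable systems with an unstable linearization. A power bound on the nonlinear remainder excludes them, by a theorem of Rutman, Daleckii and Henry \cite[Theorem 5.1.5]{henry}; see \cite{gtz} for an account. Rodrigues and Sol\`a-Morales \cite{rsm} built a $C^1$ example in Hilbert space from Kakutani's weighted shift. In finite dimensions, $C^1$ diffeomorphisms can have hyperbolic measures with trivial unstable sets \cite{bcs}, and continuous cocycles can have Lyapunov exponents that periodic orbits do not approximate \cite{bochi}. These works do not address estimation entropy or incremental stability under inputs.

From \cite{rsm} we borrow the idea of cancelling growth by perturbations that become rarer and weaker at smaller scales. Here the cancellation has to work in finite dimensions and against every measurable disturbance, and it has to leave exponentially many solutions distinguishable. We also use three classical devices: exchanging an expanding and a contracting direction by a small perturbation, as in the Ma\~n\'e--Bochi argument \cite{bochi02}; a torus flow with stopping points \cite{oxtoby}; and creating entropy by oscillations of small amplitude \cite{misiurewicz}.

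Sections \ref{sec:prelim} and \ref{sec:problem} fix the notation and the class of systems, and Section \ref{sec:entropy} recalls the entropy. The example is built in Section \ref{sec:system}. The bounds are stated in Section \ref{sec:bounds} and translated into data rates in Section \ref{sec:rate}. Section \ref{sec:conclude} concludes. The proofs are collected in the Appendix.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
\begin{itemize}
\item We write $|\cdot|$ for the infinity norm, $\|\cdot\|$ for the induced matrix norm and $|\cdot|_2$ for the Euclidean norm. Logarithms are natural.
\item The distance from $t\in\R$ to the nearest integer is $\langle t\rangle$.
\item A \emph{modulus} is a continuous, concave, nondecreasing function $\omega:\R_{\geq0}\to\R_{\geq0}$ that vanishes exactly at $0$. Concavity gives $\omega(kr)\leq k\omega(r)$ for $k\geq1$. We put
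\[
I(\omega):=\int_1^\infty \frac1{t^2}\log\frac1{\omega(e^{-t})}\,dt .
\]
\item A continuous function $\beta(r,t)$ is of class $\mathcal{KL}$ if it vanishes at $r=0$, increases strictly in $r$, and decreases to $0$ as $t\to\infty$.
\item We fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty]$. We also fix a smooth $1$-periodic function $\saw:\R\to[-\frac12,\frac12]$ with $\saw(t)=t$ for $|t|\leq\frac14$.
\item The letter $C$ denotes positive constants that do not depend on the time or on the solution considered.
\end{itemize}

\subsection{Matrix measures}
The measure of a matrix $A$ is $\mu(A):=\max_i(a_{ii}+\sum_{j\neq i}|a_{ij}|)$. By Coppel's inequality \cite{dv}, the transition matrix of $\dot y=A(t)y$ from $t_0$ to $t_1\geq t_0$ has norm at most $\exp\int_{t_0}^{t_1}\mu(A(t))\,dt$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Problem formulation}\label{sec:problem}
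We study the system
\begin{equation}\label{eq:sys}
\dot x=f(x,d),\qquad x(0)\in K\subset\R^n,
\end{equation}
where $d$ ranges over the set $\mathcal D$ of all measurable functions with values in a compact set $D\ni0$. Solutions are written $x(t,x_0,d)$.

\begin{assum}\label{as:1}
The functions $f$ and $f_x:=\partial f/\partial x$ are continuous on $\R^n\times D$, and $f(0,0)=0$. The set $K$ is compact and convex, has nonempty interior, and is forward invariant for every $d\in\mathcal D$. Moreover, $\mu(f_x)\leq\bar\mu$ on $K\times D$.
\end{assum}

\begin{assum}\label{as:2}
For a given modulus $\omega$, we have $\|f_x(x,d)-f_x(x',d)\|\leq C\omega(|x-x'|)$ for all $x,x'\in K$ and $d\in D$.
\end{assum}

Assumption \ref{as:1} is the setting of \cite{chong}, strengthened by joint continuity, compactness of $D$, and the requirements that $K$ be invariant and have interior points. It implies Assumption \ref{as:2} for some $\omega$. By convexity and Coppel's inequality, it also implies that, for $x_1,x_2\in K$,
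\begin{equation}\label{eq:lip}
|x(t,x_1,d)-x(t,x_2,d)|\leq e^{\bar\mu t}|x_1-x_2| .
\end{equation}

\begin{defn}
System \eqref{eq:sys} is \emph{incrementally asymptotically stable} on $K$ if there is $\beta\in\mathcal{KL}$ such that
\[
|x(t,x_1,d)-x(t,x_2,d)|\leq\beta(|x_1-x_2|,t)
\]
for all $x_1,x_2\in K$, $d\in\mathcal D$ and $t\geq0$. Let $b(t)$ be the supremum of the left side over $x_1$, $x_2$ and $d$. The \emph{convergence exponent} of the system is
\[
c:=-\limsup_{t\to\infty}\tfrac1t\log b(t)\geq0 .
\]
\end{defn}

If $c>0$, a weighted geometric mean of $b(t)$ and the bound \eqref{eq:lip} shows that the system is incrementally asymptotically stable. For each $c'\in(0,c)$, one can take
\begin{equation}\label{eq:beta}
\beta(r,t)=Cr^{\nu}e^{-c't}\quad\text{with some }\nu\in(0,1].
\end{equation}
Our aim is to determine the cost of estimating the state at a rate $\alpha$ that exceeds $c$.

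%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Estimation entropy}\label{sec:entropy}

\begin{defn}[\cite{chong}]
Let $T,\alpha,\varepsilon>0$. A finite set $S\subset K$ is \emph{$(T,\alpha,K,\varepsilon)$-approximating} if, for every $x_0\in K$ and $d\in\mathcal D$, some $x_i\in S$ satisfies
\[
|x(t,x_0,d)-x(t,x_i,d)|<e^{-\alpha t}(|x_0-x_i|+\varepsilon)
\]
on $[0,T]$. If $s_a(T,\alpha,K,\varepsilon)$ is the least cardinality of such a set, the \emph{asymptotic estimation entropy} is
\[
h_a(\alpha,K):=\lim_{\varepsilon\to0}\limsup_{T\to\infty}\tfrac1T\log s_a(T,\alpha,K,\varepsilon).
\]
\end{defn}

Our lower bound holds for a smaller quantity, in which the disturbance is fixed, the approximating functions are arbitrary, and the constant in the error bound may be large.

\begin{defn}
For $d\in\mathcal D$, let $s_d(T,\alpha,K,\varepsilon)$ be the least number of functions $[0,T]\to\R^n$ such that each solution $x(\cdot,x_0,d)$, $x_0\in K$, stays within $\varepsilon e^{-\alpha t}$ of one of them. The \emph{entropy for the known disturbance $d$} is
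\[
h_d(\alpha,K):=\inf_{\varepsilon>0}\limsup_{T\to\infty}\tfrac1T\log s_d(T,\alpha,K,\varepsilon).
\]
\end{defn}

Since $s_d(T,\alpha,K,\varepsilon+\diam K)\leq s_a(T,\alpha,K,\varepsilon)$, we have $h_d\leq h_a$. Part (i) of the next lemma is the covering argument of \cite{lm,chong}.

\begin{lem}[elementary bounds]\label{lem:cover}
Let Assumption \ref{as:1} hold.
\begin{enumerate}[(i)]
\item If $|x(t,x_1,d)-x(t,x_2,d)|\leq Ce^{kt}|x_1-x_2|$ for all $x_1,x_2\in K$, $d\in\mathcal D$ and $t\geq0$, then $h_a(\alpha,K)\leq n\max\{k+\alpha,0\}$. In particular,
\begin{equation}\label{eq:known}
h_a(\alpha,K)\leq n\max\{\bar\mu+\alpha,0\}.
\end{equation}
\item If $0<\alpha<c$, then $h_a(\alpha,K)=0$. \hfill$\Box$
\end{enumerate}
\end{lem}

\begin{rem}
In \cite[Theorem 1(iv)]{chong}, \eqref{eq:known} is stated for systems that are stable with $\beta(r,t)=e^{-\alpha t}r$. A single point is then an approximating set, so the bound is of interest only in the wider form above. The lower bound $h_a\geq n\max\{\bar\mu+\alpha,0\}+\inf\operatorname{tr}f_x$ of \cite[Theorem 2(ii)]{chong} does not hold as stated. For $\dot x_1=-x_1+2x_2$, $\dot x_2=-x_2$ on $[-2,2]\times[-1,1]$, with $\bar\mu=1$ and $\alpha=\frac12$, it reads $h_a\geq1$, whereas $h_a=0$ by Lemma \ref{lem:cover}(ii). \hfill$\Box$
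\end{rem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Construction of the system}\label{sec:system}
Fix $n\geq6$, numbers $c,\bar\mu>0$ and a modulus $\omega$ with $I(\omega)<\infty$. We may assume that $\omega(1)=1$. Put $m:=n-5$ and let
\[
\phi(\xi):=\max\{0,\tfrac12-|\xi-\tfrac52|\},
\]
which is supported on $[2,3]$. The construction has four free parameters, which are chosen in the following order.
\begin{enumerate}
\item A growth rate $\lambda\in(0,\bar\mu)$. It determines
\begin{gather*}
L:=3072m^2(\lambda+4c),\qquad M:=\lambda+3c+1,\\
\kappa_0:=\int_0^1e^{-Lt}\phi(2+t)\,dt,\qquad \kappa:=e^{L-3}/\kappa_0^2 .
\end{gather*}
\item A small weight $0<\bar\gamma\leq\min\{1,\lambda,\lambda/\kappa\}$.
\item A length $R\geq6$.
\item A large threshold $N_0$.
\end{enumerate}

\subsection{Scales}
The hypothesis $I(\omega)<\infty$ enters only through the next lemma.

\begin{lem}[scales]\label{lem:scales}
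There is a smooth, concave, increasing bijection $N:\R\to\R$, depending only on $\omega$, with $N(0)=0$, with $N'$ and $N''$ bounded, and with $N(\ell)/\ell\to0$ as $\ell\to\infty$, for which the following holds. For $\theta\in[0,\frac12]$, put
\[
\delta(\theta):=e^{-2N^{-1}(2/\theta)},\qquad
\gamma(\theta):=\bar\gamma\int_0^\theta\omega(\delta(\theta'))\,d\theta',
\]
with $\delta(0):=0$. Then $\gamma$ is Lipschitz, $\gamma\leq\bar\gamma\,\omega(\delta)$, and
\begin{equation}\label{eq:Ibar}
\bar I:=2\int_0^{1/2}\log\frac1{\gamma(\theta)}\,d\theta<\infty .
\end{equation}
\end{lem}

\subsection{The clock}
Let $\T$ be the torus obtained from the $(\Xi,\Theta)$-plane by the identifications
\[
(\Xi,\Theta)\sim(\Xi,\Theta+1)\sim(\Xi-2Rm,\Theta+m\sqrt2).
\]
\emph{Cell} $j\in\mathbb Z$ is the strip $-R\leq\Xi-2Rj<R$. To a point $p$ of cell $j$ we attach
\[
\xi:=\Xi-2Rj,\qquad \theta:=\langle\Theta+j\sqrt2\rangle,
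\]
and the \emph{index} $i\in\{1,\dots,m\}$ with $i\equiv j$ modulo $m$. All three are well defined on $\T$. The part $|\xi|\leq3$ of a cell is its \emph{gate}. It contains the \emph{reading zone} $-3\leq\xi\leq-2$, the \emph{core} $|\xi|\leq1$ and the \emph{writing zone} $2\leq\xi\leq3$.

Let $G$ be the Lipschitz vector field on $\T$ given by
\[
\dot\Xi=\min\{1,\max\{|\xi|,\gamma(\theta)\}\},\qquad\dot\Theta=0 .
\]
Its speed is $1$ outside the cores. Crossing a core takes time
\begin{equation}\label{eq:core}
2+2\log(1/\gamma(\theta)),
\end{equation}
and a core with $\theta=0$ is never crossed. We embed $\T$ smoothly in $[-\frac12,\frac12]^3$, with $(0,0)$ sent to the origin, and shrink the image until $|G|\leq c$.

\subsection{The vector field}
The state is $x=(z,w,u,v)\in\R^3\times\R\times\R^m\times\R$, and $K:=[-1,1]^n$. We write $y:=(u,v)$. The disturbance is
\[
d=(p,\rho,\zeta)\in D:=\T\times[0,1]^2 .
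\]
Below, $\xi$, $\theta$ and $i$ are those of $p$, and $\gamma=\gamma(\theta)$.

Define $\sigma(w,y)\geq0$ by $\sigma(0,0):=0$ and
\[
\sigma^2:=w^2+\big(1-\chi(|y|_2^2/(nw^2))\big)|y|_2^2 .
\]
This function is homogeneous of degree one, and it is smooth and positive away from the origin. It is therefore comparable to $|(w,y)|$. It equals $|w|$ when $|y|\leq|w|$. Put
\[
\hat N:=N(\log\tfrac1\sigma),\quad g:=\chi(\theta\hat N),\quad g_0:=M\chi(\hat N/N_0),
\]
with $g=g_0=0$ when $\sigma=0$. The definition of $\delta$ gives
\begin{equation}\label{eq:support}
g\neq0\ \Longrightarrow\ \delta(\theta)<\sigma^2 .
\end{equation}
With $\Delta:=\max\{\rho,\delta(\theta)\}$, let
\[
F:=\Delta\,\saw(u_i/\Delta+\zeta)\,\big(1-\chi(-2w/\Delta)\big),
\]
and let $F:=0$ if $\Delta=0$. Finally, let $a(\xi)$ be the even function that equals $-L-1$ on $[0,1]$, $0$ on $[2,3]$ and $\lambda$ on $[4,R]$, and is affine on $[1,2]$ and on $[3,4]$. The system is
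\begin{equation}\label{eq:ex}
\begin{aligned}
\dot z&=G(p)+2c(p-z),\\
\dot w&=-cw+\tfrac c{12}|z-p|_2^2,\\
\dot u_k&=(a(\xi)-g_0)u_k\qquad(k\neq i),\\
\dot u_i&=(a(\xi)-g_0)u_i-\kappa\gamma g\,\phi(\xi)\,v,\\
\dot v&=-(L+g_0)v+\gamma g\,\phi(-\xi)(u_i-F).
\end{aligned}
\end{equation}

The coordinates $u_k$ grow at rate $\lambda$ over most of each cell. A gate with $g=1$ copies $u_i$ into $v$ with the small weight $\gamma$, waits in the core until $v$ dominates, and then subtracts the copy from $u_i$. Near $(w,y)=0$, only gates of small weight operate, which keeps the Jacobian continuous. The disturbance $p$ need not follow the clock, but $w$ records its deviations, and a larger $|w|$ switches on more gates and eventually the damping $g_0$. The term $F$ acts only while $w<0$, which is a transient condition. It rounds the copy, so that a gate removes the leading digits of $u_i$ and lets the remaining digits keep growing.

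The last three lines of \eqref{eq:ex} have the form
\begin{equation}\label{eq:y}
\dot y=\big(A(p,\hat N)-g_0I\big)y+\tilde F,
\end{equation}
where $\tilde F$ is the term containing $F$. It vanishes unless $p$ is in a reading zone and $g\neq0$. The definitions give
\begin{gather}
|\tilde F|\leq\min\{\Delta,\max\{-w,0\}\},\label{eq:F}\\
\|A\|\leq L+1,\quad \mu(A)\leq\lambda,\quad \mu(A)=-L\text{ in cores}.\label{eq:A}
\end{gather}

\subsection{Properties}

\begin{lem}[regularity]\label{lem:reg}
If $\bar\gamma$ is small enough, independently of $R$, and $N_0$ is large enough, then \eqref{eq:ex} satisfies Assumptions \ref{as:1} and \ref{as:2} with the given $\bar\mu$ and $\omega$. \hfill$\Box$
\end{lem}

\begin{lem}[exact clock]\label{lem:exact}
Let $P\geq1$ and $\tau:=96m^2RP$. Let $q$ be an orbit of $G$, and let $\hat N:[0,\tau]\to[P/2,2P]$ be measurable. Then the transition matrix of $\dot y=A(q(t),\hat N(t))y$ over $[0,\tau]$ has norm at most $e^{-4c\tau}$. \hfill$\Box$
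\end{lem}

\begin{lem}[approximate clock]\label{lem:approx}
Suppose that a solution of \eqref{eq:ex} has $|w|\leq W$ at both ends of a time interval of length $\tau\geq1$. Then some orbit $q$ of $G$ satisfies $\int|p-q|\,dt\leq e^{C\tau}\sqrt W$ over that interval. \hfill$\Box$
\end{lem}

Along a solution of \eqref{eq:ex} in $K$, let $r(t):=|(w(t),y(t))|$, and let $\Psi$ be the transition matrix of $A-g_0I$ in \eqref{eq:y}. Put $C_0:=L+M+2$.

\begin{lem}[arbitrary disturbance]\label{lem:key}
There is a nondecreasing function $\Pi:\R_{\geq0}\to\R_{\geq0}$, with $\Pi(\ell)/\ell\to0$ as $\ell\to\infty$, such that the following holds for all large $N_0$. If $e^{C_0t}r(t)$ is positive and nondecreasing on $[t_0,t_1]$ along a solution in $K$, then
\[
\|\Psi(t_1,t_0)\|\leq e^{\Pi(\log(1/r(t_0)))}\,e^{-2c(t_1-t_0)} .
\]
\end{lem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Estimation entropy bounds}\label{sec:bounds}
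We first give conditions under which stability does remove $\bar\mu$ from \eqref{eq:known}.

\begin{thm}[Upper bound]\label{thm:upper}
Let system \eqref{eq:sys} satisfy Assumptions \ref{as:1} and \ref{as:2} and have convergence exponent $c$. Suppose that either
\begin{enumerate}[(i)]
\item $c>0$ and $I(\omega)=\infty$, or
\item the system is incrementally asymptotically stable on $K$, and $\omega(r)=r^\nu$ for some $\nu\in(0,1]$.
\end{enumerate}
Then the hypothesis of Lemma \ref{lem:cover}(i) holds for every $k>-c$. Consequently, for all $\alpha>0$,
\begin{equation}\label{eq:upper}
h_a(\alpha,K)\leq n\max\{\alpha-c,0\}.
\end{equation}
\end{thm}

The system $\dot x=-cx$ gives equality in \eqref{eq:upper}. Our main result shows what can happen when $I(\omega)$ is finite.

\begin{thm}[Lower bound]\label{thm:lower}
Let $n\geq6$, let $c,\bar\mu,\eta>0$, and let $\omega$ be a modulus with $I(\omega)<\infty$. There are a system \eqref{eq:sys} on $K=[-1,1]^n$, satisfying Assumptions \ref{as:1} and \ref{as:2} with these $\bar\mu$ and $\omega$, and a disturbance $d^*\in\mathcal D$ such that
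\begin{enumerate}[(i)]
\item the system is incrementally asymptotically stable on $K$, with convergence exponent $c$;
\item $h_a(\alpha,K)=0$ for $0<\alpha<c$;
\item for every $\alpha>c$,
\[
h_a(\alpha,K)\geq h_{d^*}(\alpha,K)\geq(n-5)(\bar\mu+\alpha)-\eta .
\]
\end{enumerate}
\end{thm}

Taking $\eta$ small and letting $\alpha$ decrease to $c$, we obtain a characterisation.

\begin{cor}
Let $n\geq6$ and let $\omega$ be a modulus. The bound \eqref{eq:upper} holds for all $\alpha>0$ and all systems on $\R^n$ with $c>0$ that satisfy Assumptions \ref{as:1} and \ref{as:2} if and only if $I(\omega)=\infty$. \hfill$\Box$
\end{cor}

\begin{rem}
If $\omega(r)=r^{1/(\log\log(1/r))^k}$ near $0$, with $k>0$, then $I(\omega)$ is finite exactly when $k>1$. The threshold therefore lies strictly between H\"older and Dini continuity. Note also that the stability in Theorem \ref{thm:lower} has the form \eqref{eq:beta}. A bound that is linear in $r$ for every $c'<c$ would exclude the jump, by Lemma \ref{lem:cover}(i). \hfill$\Box$
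\end{rem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{State estimation with quantized measurements}\label{sec:rate}
Suppose that at each time $kT_s$, $k=0,1,\dots$, an encoder with access to the state sends one of $Q_k$ symbols. A decoder forms an estimate $\hat x(t)$ from the symbols received up to time $t$. Both may know the whole disturbance in advance. The average data rate is
\[
\mathcal R:=\limsup_{T\to\infty}\frac1T\sum_{kT_s\leq T}\log Q_k .
\]
We say that the scheme \emph{achieves the rate $\alpha$} if, for some constant $C$, we have $|x(t)-\hat x(t)|\leq Ce^{-\alpha t}$ for all $t\geq0$, $x_0\in K$ and $d\in\mathcal D$.

\begin{cor}\label{cor:rate}
For the system of Theorem \ref{thm:lower}, every rate $\alpha<c$ is achieved with $\mathcal R=0$. Every scheme that achieves a rate $\alpha>c$ has $\mathcal R\geq(n-5)(\bar\mu+\alpha)-\eta$. \hfill$\Box$
\end{cor}

The schemes of \cite{lm,chong} refine each coordinate by the factor $e^{(\bar\mu+\alpha)T_s}$ per sample, which corresponds, up to rounding, to $\mathcal R=n(\bar\mu+\alpha)$. For this system and $\alpha>c$, no scheme can save more than $5(\bar\mu+\alpha)+\eta$ on that figure.

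%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions and future work}\label{sec:conclude}
For $C^1$ systems of dimension $n\geq6$, an arbitrarily small increase over the system's own convergence rate can cost nearly the fraction $1-5/n$ of the matrix measure bound. On a compact convex invariant set, and for $c>0$, this is possible exactly when $I(\omega)<\infty$. We have not determined whether the coefficient $n-5$ is optimal, or whether a jump can occur for $n\leq5$. The exact regularity threshold for subexponential $\mathcal{KL}$ rates, where Theorem \ref{thm:upper} covers only H\"older Jacobians, also remains open.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\subsection{Proof of Lemma \ref{lem:cover}}
(i) Put $k':=\max\{k+\alpha,0\}$. Any subset of $K$ that comes within $\varepsilon e^{-k'T}/(2C)$ of every point of $K$ is approximating. There is such a set with $O(e^{nk'T})$ points. The bound \eqref{eq:known} then follows from \eqref{eq:lip}.

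(ii) Choose $T_0$ such that $b(t)<\varepsilon e^{-\alpha t}$ for $t\geq T_0$. A finite $(T_0,\alpha,K,\varepsilon)$-approximating set is then approximating for every $T$. \hfill$\Box$

\subsection{Proof of Lemma \ref{lem:scales}}
The function $\psi(t):=\log(1/\omega(e^{-t}))$ is nonnegative and nondecreasing for $t\geq0$. Since $I(\omega)<\infty$, we can choose $t_1\geq1$ and $t_{k+1}\geq t_k+1$ with
\[
\int_{t_k}^\infty\psi(2(k+1)t)\,t^{-2}dt\leq2^{-k}.
\]
Define $\Gamma$ by $\Gamma(0)=0$ and
\[
\Gamma'(t)=1+\sum_{k\geq1}\big(1-\chi(t-t_k+1)\big).
\]
Then $\Gamma$ is smooth and convex, $\Gamma'\geq1$, $\Gamma'(t)\to\infty$, and $\Gamma''$ is bounded. So $N:=\Gamma^{-1}$ has the stated properties. Since $\Gamma(t)\leq(k+1)t$ on $[0,t_{k+1}]$, we also have $\int_1^\infty\psi(2\Gamma(t))t^{-2}dt<\infty$.

The function $\omega\circ\delta$ is nondecreasing and at most $1$. Hence $\gamma$ is Lipschitz and
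\[
\bar\gamma\tfrac\theta2\,\omega(\delta(\theta/2))\leq\gamma(\theta)\leq\bar\gamma\,\omega(\delta(\theta)).
\]
As $\log(1/\omega(\delta(\theta/2)))=\psi(2\Gamma(4/\theta))$, the substitution $t=4/\theta$ gives \eqref{eq:Ibar}. \hfill$\Box$

\subsection{Proof of Lemma \ref{lem:reg}}
\underline{The coupling terms}. Derivatives are taken in $x$. Let $\theta>0$, and let $Z$ stand for $v$ or $u_i-F$. Homogeneity of $\sigma$ and the bounds on $N'$ and $N''$ give
\[
|\nabla g|\leq C/\sigma,\qquad\|\nabla^2g\|\leq C/\sigma^2 .
\]
Since $|F|\leq|w|$ and $\Delta\geq\delta$,
\[
|Z|\leq C\sigma,\qquad|\nabla Z|\leq C,\qquad\|\nabla^2Z\|\leq C/\delta .
\]
By \eqref{eq:support}, $\sigma\geq\sqrt\delta\geq\delta$ on the support of $g$. Therefore $gZ$ is smooth, $|\nabla(gZ)|\leq C$ and $\|\nabla^2(gZ)\|\leq C/\delta$. These constants do not depend on the four parameters. The gradients of $\gamma gZ$ at two points $x$ and $x'$ thus differ by at most
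\[
C\omega(\delta)\min\{1,|x-x'|/\delta\}\leq C\omega(|x-x'|),
\]
by concavity of $\omega$.

The coupling terms and their gradients are continuous in $(x,d)$ where $\theta>0$, because they vanish near the ends of the cells. They are zero where $\theta=0$ and locally uniformly $O(\gamma(\theta))$, so they are continuous everywhere.

\underline{The other terms}. The damping $g_0y$ vanishes near $\sigma=0$, so it is smooth. The remaining terms are polynomials in $x$ with coefficients continuous in $d$. Their Jacobians are therefore uniformly Lipschitz on $K$. Since $r\leq C\omega(r)$ on $[0,2]$, Assumption \ref{as:2} follows. Also $f(0,0)=0$, because $G(0)=0$.

\underline{Matrix measure}. On $K$ we have $|z-p|\leq\frac32$. The rows of $z$ contribute $-2c$ to $\mu(f_x)$, and the row of $w$ contributes at most $-c+\frac c6\cdot\frac92<0$. Since $g_0\geq0$ and $|y||\nabla g_0|\leq CM/N_0$, each row of $y$ contributes at most
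\[
\lambda+C(1+\kappa)\bar\gamma+CM/N_0 .
\]
This is at most $\bar\mu$ for small $\bar\gamma$ and large $N_0$.

\underline{Invariance}. The bounds $|G|\leq c$ and $|p|\leq\frac12$ keep $|z|\leq1$. Then $|z-p|_2^2\leq12$, which keeps $|w|\leq1$. For large $N_0$, we have $g_0=M$ wherever $|y|\geq1$. There, \eqref{eq:F} and \eqref{eq:A} give $\frac d{dt}|y|\leq(\lambda-M)|y|+1<0$. \hfill$\Box$

\subsection{Proof of Lemma \ref{lem:exact}}
\underline{Step 1: one gate}. Suppose that $q$ crosses a gate of index $i$ with $g=1$ throughout, and that $(u_i,v)=(1,0)$ on entry. After the reading zone, $u_i=1$ and $v=\gamma\kappa_0$. Let $t_c$ be the time \eqref{eq:core}. Between $\xi=-2$ and $\xi=2$, $u_i$ is multiplied by $e^{-(L+1)(1+t_c)}$ and $v$ by $e^{-L(2+t_c)}$. So at $\xi=2$,
\[
v/u_i=\gamma\kappa_0e^{1-L+t_c}=\kappa_0e^{3-L}/\gamma .
\]
In terms of the values at $\xi=2$, the writing zone subtracts $\kappa\gamma\kappa_0v=u_i$ from $u_i$. Hence $u_i=0$ on exit. By linearity, for arbitrary data, the value of $u_i$ on exit depends only on the value of $v$ on entry.

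\underline{Step 2: spacing of the gates}. Call a gate \emph{live} if $\theta<4/P$, and \emph{full} if $\theta\leq1/(2P)$. The matrix $A$ is diagonal outside the live gates, and $g=1$ throughout a full gate.

From $|2k^2-l^2|\geq1$ for integers $k\geq1$ and $l$, we get $\langle k\sqrt2\rangle\geq1/(4k)$. If cells $j\neq j'$ have live gates, then $\langle(j-j')\sqrt2\rangle<8/P$, so $|j-j'|>P/32$. The speed is at most $1$ and $R\geq6$. Hence the time between two live gates is at least
\[
2R|j-j'|-6\geq RP/32=\tau/(3072m^2)=:\tau' .
\]

Let $Q:=\lceil6mP\rceil\leq7mP$. We claim that every block of $mQ$ consecutive cells contains a full gate of each index. By Dirichlet's theorem, there are coprime integers $l$ and $k_0$ with $1\leq k_0\leq Q$ and $|k_0m\sqrt2-l|\leq1/Q$. The lower bound above gives $k_0\geq Q/(4m)$. For $0\leq k<k_0$, the number $km\sqrt2$ is within $1/Q$ of $kl/k_0$, and the latter runs through all multiples of $1/k_0$ modulo $1$. So every real number is within
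\[
\frac1{2k_0}+\frac1Q\leq\frac{3m}Q\leq\frac1{2P}
\]
of some $km\sqrt2$ with $0\leq k<Q$, modulo $1$. This proves the claim.

\underline{Step 3: the whole interval}. If $q$ spends at least half of $[0,\tau]$ in cores, then \eqref{eq:A} bounds the norm by $e^{\lambda\tau-L\tau/2}\leq e^{-4c\tau}$.

Otherwise, $q$ crosses at least $\tau/(4R)-2\geq3mQ$ complete cells. We select three consecutive blocks among them. Let $|y(0)|\leq1$, so that $|y(t)|\leq e^{\lambda t}$, and put $\varrho(t):=e^{\lambda t-L\tau'}$.

The first block contains a live gate. So every live gate after that block is preceded, within $[0,\tau]$, by an interval of length $\tau'$ on which $\dot v=-Lv$. Thus $|v|\leq\varrho$ on entry to each such gate.

Fix $i$. Within a gate of index $i$, the pair $(u_i,v)$ is a closed subsystem of matrix measure at most $\lambda$. By Step 1, $|u_i|\leq\varrho$ on exit from a full gate of index $i$ in the second block. This bound persists. Indeed, $\dot u_i=au_i$ outside the live gates of index $i$, and both $|u_i|$ and $|v|$ are at most $\varrho$ on entry to each later such gate.

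Hence $|y|\leq\varrho$ on entry to a live gate of the third block. By \eqref{eq:A}, $|y(\tau)|\leq\varrho(\tau)=e^{-4c\tau}$. \hfill$\Box$

\subsection{Proof of Lemma \ref{lem:approx}}
Take the interval to be $[0,\tau]$. The equation for $w$ gives
\[
\frac c{12}\int_0^\tau e^{-c(\tau-t)}|z-p|_2^2\,dt=w(\tau)-e^{-c\tau}w(0)\leq2W .
\]
By the Cauchy--Schwarz inequality, $J:=\int_0^\tau|z-p|\,dt\leq e^{C\tau}\sqrt W$. Choose $t_*\in[0,\tau]$ with $|z(t_*)-p(t_*)|\leq J$, and let $q$ be the orbit with $q(t_*)=p(t_*)$. Since $G$ is Lipschitz on $\T$,
\[
|\dot z-\dot q|\leq|G(p)-G(q)|+2c|p-z|\leq C|z-q|+C|z-p| .
\]
Gronwall's inequality, applied in both directions from $t_*$, gives $|z-q|\leq e^{C\tau}J$ on $[0,\tau]$. The claim follows from $|p-q|\leq|p-z|+|z-q|$. The constants do not depend on $N_0$. \hfill$\Box$

\subsection{Proof of Lemma \ref{lem:key}}
Let $\tau(\ell):=96m^2RN(\ell)$ and
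\[
\Pi(\ell):=\int_0^\ell\min\Big\{\frac c{C_0},\ 3(\lambda+2c)\frac{\tau(l)}l\Big\}\,dl .
\]
The ratio $\tau(l)/l$ is nonincreasing and tends to $0$. So $\Pi(\ell)=o(\ell)$, and for large $\ell$,
\begin{equation}\label{eq:drop}
\Pi(\ell)-\Pi(2\ell/3)\geq(\lambda+2c)\tau(\ell).
\end{equation}
Put $\ell(t):=\log(1/r(t))\geq0$. For $t\leq t'$ in $[t_0,t_1]$, the hypothesis gives $\ell(t')\leq\ell(t)+C_0(t'-t)$. Hence
\begin{equation}\label{eq:rise}
\Pi(\ell(t'))\leq\Pi(\ell(t))+c(t'-t).
\end{equation}

We fix a number $\ell_*$, independent of $N_0$, such that $N(\ell_*)\geq1$ and such that \eqref{eq:drop} and the estimates in (c) below hold for $\ell>\ell_*$. We then take $N_0$ so large that $g_0=M$ whenever $\ell(t)\leq\ell_*+C_0$. Starting from $t_0$, we cut $[t_0,t_1]$ into steps $[t,t']$ that satisfy
\begin{equation}\label{eq:step}
\log\|\Psi(t',t)\|+2c(t'-t)\leq\Pi(\ell(t))-\Pi(\ell(t')).
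\end{equation}
Given $t$, write $\ell=\ell(t)$ and $\tau=\tau(\ell)$.

(a) If $\ell\leq\ell_*$, let $t':=t+1$. Then $g_0=M$ on the step, so $\|\Psi(t',t)\|\leq e^{-3c}$. Together with \eqref{eq:rise}, this gives \eqref{eq:step}.

(b) If $\ell>\ell_*$ and $\ell(\cdot)$ reaches $2\ell/3$ by time $t+\tau$, let $t'$ be the first time it does. Then \eqref{eq:step} follows from \eqref{eq:A} and \eqref{eq:drop}.

(c) Otherwise, let $t':=t+\tau$. On the step, $2\ell/3\leq\ell(\cdot)\leq\ell+C_0\tau$. Since $\tau=o(\ell)$ and $\sigma$ is comparable to $r$, we have $\log(1/\sigma)\in[\ell/2,2\ell]$. By concavity, $\hat N\in[P/2,2P]$ with $P:=N(\ell)$. Also $|w|\leq e^{-2\ell/3}$, so Lemma \ref{lem:approx} provides an orbit $q$ with $\int|p-q|\leq e^{C\tau-\ell/3}$.

For these values of $\hat N$, the map $A(\cdot,\hat N)$ is $CP$-Lipschitz on $\T$. By variation of constants and \eqref{eq:A}, the transition matrices of $A(p,\hat N)$ and $A(q,\hat N)$ over the step differ by at most $CPe^{\lambda\tau}\int|p-q|$. The term $-g_0I$ only multiplies the transition matrix by a scalar in $(0,1]$. Lemma \ref{lem:exact} therefore gives
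\[
\|\Psi(t',t)\|\leq e^{-4c\tau}+CPe^{C\tau-\ell/3}\leq e^{-3c\tau},
\]
because $\tau\to\infty$ and $\tau=o(\ell)$ as $\ell\to\infty$. Together with \eqref{eq:rise}, this gives \eqref{eq:step}.

Steps (a) and (c) have length at least $1$, and only finitely many steps (b) can occur in succession. So finitely many steps reach $t_1$, the last of which may be cut short. On such a final piece $[t,t_1]$,
\[
\log\|\Psi(t_1,t)\|+2c(t_1-t)\leq\Pi(\ell(t)).
\]
This follows from $g_0=M$ if $\ell(t)\leq\ell_*$, and from \eqref{eq:A} and \eqref{eq:drop} otherwise. Adding the inequalities for all the pieces proves the lemma. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:upper}}
Let $\Phi(t,x_0,d):=\partial x(t,x_0,d)/\partial x_0$, and let $E(t)$ be the supremum of $\|\Phi(t,x_0,d)\|$ over $K\times\mathcal D$. The function $E$ is submultiplicative, $\log E$ is Lipschitz, and $E(t)\leq e^{\bar\mu t}$. By Fekete's lemma, $\Lambda:=\lim_{t\to\infty}\frac1t\log E(t)$ exists, and $E(t)\geq e^{\Lambda t}$. By convexity, $E(t)$ is a Lipschitz constant of $x(t,\cdot,d)$ on $K$. It therefore suffices to prove that $\Lambda\leq-c$.

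\underline{An inequality for $E$}. Let $x_0,x_1\in K$ and $r\in(0,1]$. Let $\tilde x(t)$ be the difference between the solutions from $x_0+r(x_1-x_0)$ and from $x_0$, with the same $d$. Then
\[
|\tilde x(t)|\leq\min\{rE(t)\diam K,\ b(t)\}.
\]
By Assumption \ref{as:2}, $\tilde x$ solves the variational equation along $x(\cdot,x_0,d)$ up to an error of size at most $C\omega(|\tilde x|)|\tilde x|$. Variation of constants gives
\begin{multline*}
r|\Phi(T,x_0,d)(x_1-x_0)|\\
\leq b(T)+C\int_0^TE(T-t)\,\omega(|\tilde x|)|\tilde x|\,dt .
\end{multline*}
Since $K-K$ contains a ball about $0$, we have $\|\Phi\|\leq C\sup_{x_1\in K}|\Phi(x_1-x_0)|$. Taking suprema, we obtain
\begin{multline}\label{eq:E}
E(T)\leq Cb(T)/r\\
+C\int_0^TE(T-t)E(t)\,\omega(\min\{rE(t),b(t)\})\,dt .
\end{multline}

\underline{Case (i)}. Suppose that $\Lambda>-c$. Choose $c'\in(0,c)$ and $\eta>0$ with $\Lambda>\eta-c'$, and take $r=e^{-\eta T}$. Since $b(t)\leq Ce^{-c't}$, the first term in \eqref{eq:E} is at most $E(T)/2$ for large $T$. With $\eta':=\eta c'/(c'+|\bar\mu|)$, we have $\min\{rE(t),b(t)\}\leq Ce^{-\eta'T}$ for all $t\geq0$.

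Put $\psi(T):=\log(\omega(1)/\omega(e^{-\eta'T}))$. This function is nonnegative and nondecreasing, and it tends to infinity. For some $C_1$ and all large $T$,
\begin{equation}\label{eq:conv}
E(T)\leq C_1e^{-\psi(T)}\int_0^TE(t)E(T-t)\,dt .
\end{equation}
Define
\[
V(T):=\frac12\int_1^{\max\{1,T\}}\frac{\psi(t)}{t^2}\,dt ,
\]
which tends to infinity because $I(\omega)=\infty$. (The same integral appears in the de Bruijn--Erd\H os extension of Fekete's lemma \cite{dbe}.) For $0<t<T$, monotonicity of $\psi$ gives $t(V(T)-V(t))\leq\frac12\psi(T)(1-t/T)$. Adding the same inequality for $T-t$, we get
\[
TV(T)-tV(t)-(T-t)V(T-t)\leq\tfrac12\psi(T).
\]
Also $\int_0^T(1+t)^{-2}(1+T-t)^{-2}dt\leq8(1+T)^{-2}$. So for any $B\in\R$, the function $Y(t):=2(1+t)^{-2}e^{Bt-tV(t)}$ satisfies
\begin{equation}\label{eq:Y}
\int_0^TY(t)Y(T-t)\,dt\leq16e^{\psi(T)/2}Y(T).
\end{equation}

Choose $T_0$ such that \eqref{eq:conv} holds and $16C_1e^{-\psi(T)/2}<1$ for $T\geq T_0$. Then choose $B$ so large that $E<Y$ on $[0,T_0]$. At a first time $T$ with $E(T)=Y(T)$, \eqref{eq:conv} and \eqref{eq:Y} would give $E(T)<Y(T)$. Hence $E<Y$ everywhere. Since $V\to\infty$, this forces $\Lambda=-\infty$, a contradiction.

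\underline{Case (ii)}. If $c>0$, case (i) applies. If $c=0$, we adapt the argument of \cite[Theorem 5.1.5]{henry}. Suppose that $\Lambda>0$, and choose $0<\Lambda_1<\Lambda<\Lambda_2<(1+\nu)\Lambda_1$. Then $E(t)\leq Ce^{\Lambda_2t}$. Since $E(t)e^{-\Lambda_1t}\to\infty$, there are arbitrarily large $T$ such that $E(t)\leq E(T)e^{-\Lambda_1(T-t)}$ on $[0,T]$. For such $T$ and $r_0\in(0,1]$, put $r=r_0/E(T)$ in \eqref{eq:E} and divide by $E(T)$. This gives
\[
1\leq Cb(T)/r_0+Cr_0^\nu .
\]
Since $b(T)\to0$, letting $T\to\infty$ and then $r_0\to0$ yields a contradiction. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:lower}}
Choose $\lambda$ with $m(\bar\mu-\lambda)\leq\eta/2$, and choose $\bar\gamma$ as in Lemma \ref{lem:reg}. This fixes $L$ and $\bar I$. Next, choose $R\geq6$ with
\begin{equation}\label{eq:R}
\frac{m(\lambda+L+1)(8+2\bar I)+\log2}{2R}\leq\frac\eta2 .
\end{equation}
Finally, choose $N_0$ as in Lemmas \ref{lem:reg} and \ref{lem:key}. Then \eqref{eq:ex} satisfies Assumptions \ref{as:1} and \ref{as:2}.

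\underline{Proof of (i) and (ii)}. Consider two solutions in $K$ with the same disturbance. Their $z$-components differ by at most $2e^{-2ct}$, so their $w$-components differ by at most $Ce^{-ct}$. If the $z$-components agree, the difference in $w$ is exactly $e^{-ct}$ times its initial value. So the convergence exponent equals $c$, provided that every solution in $K$ satisfies
\begin{equation}\label{eq:decay}
|y(t_1)|\leq(1+1/c)\,e^{\Pi(ct_1)-ct_1},\qquad t_1\geq0 .
\end{equation}

To prove \eqref{eq:decay}, we may assume that $|y(t_1)|>e^{-ct_1}$. As $|y(0)|\leq1$, there is a last time $t_0<t_1$ with $|y(t_0)|=e^{-ct_0}$. The function $e^{ct}w(t)$ is nondecreasing, so $-w(t)\leq e^{-ct}$. By \eqref{eq:F}, on $[t_0,t_1]$,
\[
|\tilde F|\leq\max\{-w,0\}\leq e^{-ct}\leq|y| .
\]
On this interval, therefore, $r=\max\{w,|y|\}$ and $|\dot y|\leq C_0|y|$. Both $e^{C_0t}|y|$ and $e^{C_0t}\max\{w,0\}$ are nondecreasing, and hence so is $e^{C_0t}r$. Also $\log(1/r)\leq ct_1$. Lemma \ref{lem:key} applies on every subinterval, and \eqref{eq:y} gives
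\begin{multline*}
e^{-\Pi(ct_1)}|y(t_1)|\leq e^{-2c(t_1-t_0)}e^{-ct_0}\\
+\int_{t_0}^{t_1}e^{-2c(t_1-t)}e^{-ct}\,dt .
\end{multline*}
This implies \eqref{eq:decay}. Now (i) follows from \eqref{eq:beta}, and (ii) from Lemma \ref{lem:cover}(ii).

\underline{Proof of (iii), Step 1: the signals $p$ and $\rho$}. The rotation by $\sqrt2$ is ergodic. By Birkhoff's theorem and \eqref{eq:Ibar}, there is $\Theta$ such that all the numbers $\theta_j:=\langle\Theta+j\sqrt2\rangle$ are positive and
\begin{equation}\label{eq:birk}
\frac1J\sum_{j=1}^J\log\frac1{\gamma(\theta_j)}\to\bar I\qquad(J\to\infty).
\end{equation}
Let $p$ be the orbit of $G$ starting at $(R,\Theta)$. It crosses the cells $1,2,\dots$ in turn. Let $t_j$ be the time at which it leaves the reading zone of cell $j$, and $T_j$ the time at which it leaves that cell.

For a small $w_0\in(0,1)$, put
\[
W(t):=w_0e^{-ct},\qquad H(t):=W(t)\,e^{-\Pi(\log(1/W(t)))},
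\]
and let $\kappa_1:=\min\{1,c\}/4$. The function $H$ is nonincreasing, and $H(t)=e^{-ct+o(t)}$. We take $w_0$ so small that $g_0=0$ whenever $\sigma\leq w_0$, and that $e^{2c}W(t)^2\leq\kappa_1H(t)$ for all $t\geq0$. The latter is possible because $\Pi(\ell)=o(\ell)$.

In cell $j$, the disturbance is $d^*(t):=(p(t),\rho_j,\zeta_j)$, where
\[
\rho_j:=\kappa_1H(t_j)=e^{-ct_j+o(t_j)}
\]
and $\zeta_j\in[0,1]$ is chosen in Step 3. We use the initial states
\[
z(0)=p(0),\quad w(0)=-w_0,\quad v(0)=0,\quad u(0)\in U_0,
\]
where $U_0:=\{u\in\R^m:|u|\leq H(0)/4\}$. For all of them, $z(t)=p(t)$ and $w(t)=-W(t)$.

\underline{Step 2: $|y|\leq W$ at all times, for any choice of the $\zeta_j$}. As long as $|y|\leq W$, we have $\sigma=r=W$. Then $g_0=0$, and $g$ is a function of time alone. Suppose that $g\neq0$ at a time $t\in[t_j-1,t_j]$, that is, in the reading zone of cell $j$. By \eqref{eq:support}, $\delta(\theta_j)<W(t)^2\leq e^{2c}W(t_j)^2\leq\rho_j$. Hence
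\begin{equation}\label{eq:Delta}
\Delta=\rho_j\leq\kappa_1H(t)\leq W(t).
\end{equation}
By \eqref{eq:F}, it follows that $|\tilde F|\leq\kappa_1H$. Lemma \ref{lem:key} now gives
\[
|y(t)|\leq\frac{w_0}4e^{-2ct}+\kappa_1\int_0^te^{-2c(t-t')}W(t')\,dt'\leq\frac{W(t)}2 .
\]
So $|y|$ never reaches $W$, and the statements of this step hold for all $t\geq0$.

\underline{Step 3: the offsets $\zeta_j$}. Let $i$ be the index of cell $j$. In its reading zone, $\dot u_i=0$. The constant value $\bar u_j$ of $u_i$ there is a continuous function of $u(0)$, and it does not depend on $\zeta_j,\zeta_{j+1},\dots$. Define inductively
\[
U_j:=\{u(0)\in U_{j-1}:\langle\bar u_j/\rho_j+\zeta_j\rangle\leq\tfrac14\}.
\]
Each point of $U_{j-1}$ meets this condition for half of the values $\zeta_j\in[0,1]$. By Fubini's theorem, we can choose $\zeta_j$ with $\vol U_j\geq\frac12\vol U_{j-1}$. This completes the definition of $d^*$, which does not depend on $\alpha$.

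For $u(0)\in U_j$, let the \emph{label} $k_j$ be the integer nearest to $\bar u_j/\rho_j+\zeta_j$. When $g\neq0$ in the reading zone, \eqref{eq:Delta} shows that the last factor of $F$ equals $1$. So throughout that zone,
\[
g\,(u_i-F)=g\,\rho_j(k_j-\zeta_j).
\]
Consequently, two initial values $u(0),u'(0)\in U_J$ with the same labels $k_1,\dots,k_J$ produce the same function $v$ on $[0,T_J]$. The terms containing $v$ then cancel in the equation for $u-u'$, and
\begin{equation}\label{eq:grow}
u(T_J)-u'(T_J)=e^{a_J}(u(0)-u'(0)),
\end{equation}
where $a_J:=\int_0^{T_J}a(\xi(t))\,dt$.

\underline{Step 4: counting}. Fix $\alpha>c$ and $\varepsilon>0$. Suppose that two solutions starting in $U_J$ stay within $\varepsilon e^{-\alpha t}$ of the same function on $[0,T_J]$. If their $j$-th labels differ, then
\[
\rho_j/2\leq|\bar u_j-\bar u_j'|\leq2\varepsilon e^{-\alpha t_j}.
\]
Since $\rho_j=e^{-ct_j+o(t_j)}$ and $\alpha>c$, this forces $j\leq j_0$, where $j_0$ does not depend on $J$. The first $j_0$ labels have a bounded number of possible values, because $|u|\leq1$.

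By \eqref{eq:grow}, the part of $U_J$ that one function can approximate is thus covered by a bounded number of cubes of side $2\varepsilon e^{-\alpha T_J-a_J}$. As $\vol U_J\geq2^{-J}\vol U_0$, we obtain
\[
\log s_{d^*}(T_J,\alpha,K,\varepsilon)\geq m(\alpha T_J+a_J)-J\log2-C,
\]
with $C$ independent of $J$.

We have $a\geq-L-1$ everywhere, and $a=\lambda$ unless $|\xi|\leq4$. By \eqref{eq:core}, the orbit spends time $8+2\log(1/\gamma(\theta_j))$ in that part of cell $j$. Therefore
\[
a_J\geq\lambda T_J-(\lambda+L+1)\sum_{j=1}^J\Big(8+2\log\frac1{\gamma(\theta_j)}\Big).
\]
Divide by $T_J\geq2RJ$ and let $J\to\infty$. By \eqref{eq:birk} and \eqref{eq:R},
\[
\limsup_{T\to\infty}\frac1T\log s_{d^*}(T,\alpha,K,\varepsilon)\geq m(\lambda+\alpha)-\frac\eta2 .
\]
The right side is at least $(n-5)(\bar\mu+\alpha)-\eta$, and $\varepsilon$ was arbitrary. \hfill$\Box$

\subsection{Proof of Corollary \ref{cor:rate}}
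For $\alpha<c$, the estimate $\hat x(t):=x(t,0,d)$ needs no data and has error at most $b(t)\leq Ce^{-\alpha t}$. Now suppose that a scheme achieves $\alpha>c$ with constant $C$. For $d=d^*$, the decoder can produce at most $\prod_{kT_s\leq T}Q_k$ functions on $[0,T]$. This product is therefore at least $s_{d^*}(T,\alpha,K,C)$. Hence $\mathcal R\geq h_{d^*}(\alpha,K)$, and Theorem \ref{thm:lower}(iii) applies. \hfill$\Box$

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
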